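\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of global convergence for the feasible second order
bundle algorithm for nonsmooth, nonconvex optimization problems with
inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the global convergence theorem of Fendl and
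Schichl for their feasible second order bundle algorithm. Consecutive search
direction problems are compared in the primal, and stationarity follows from
one inequality that every bundle update preserves. The hypothesis that
differences of consecutive Lagrange multipliers tend to zero turns out to be
unnecessary. One matrix in the line search is understood as in the original
analysis, and an example shows that the theorem fails if this matrix is left
unrestricted.
\end{abstract}

\section{Introduction}

We consider the optimization problem
\begin{equation}\label{eq:problem}
\min f(x)\quad\text{s.t. } F(x)\le0,
\end{equation}
with locally Lipschitz continuous $f,F:\R^n\to\R$. Finitely many inequality
constraints are covered by taking their maximum. Fendl and Schichl
\cite{FS1} solve \eqref{eq:problem} by a bundle algorithm whose iterates are
strictly feasible and whose search directions come from convex quadratically
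constrained quadratic programs (QCQPs). Their main result
\cite[Theorem~8]{FS1} gives conditions under which all accumulation points of
the iterates are stationary. Further details are in the thesis \cite{Fendl},
and an implementation is described in \cite{FS2}.

\medskip\noindent\textbf{Dual convergence proofs.}
The algorithm extends the bundle-Newton method of Luk\v{s}an and Vl\v{c}ek
\cite{LV}, which builds on work of Mifflin \cite{Mifflin} and Kiwiel
\cite{KiwielMOR,KiwielBook}. In \cite{LV,FS1}, limits of aggregate
subgradients are identified by Carath\'eodory's theorem, and the progress of a
null step is measured by minimizing the dual objective along a segment. For a
QCQP the metric of the dual problem depends on the multipliers. To control it,
\cite{FS1} develops perturbation bounds for inverse matrix square roots and
assumes that differences of consecutive multipliers tend to zero. The resulting
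argument, which is the only one for this theorem that we know of, takes twelve
propositions and eighteen lemmas.

\medskip\noindent\textbf{Primal convergence proofs.}
For convex proximal bundle methods there is a classical alternative; see Correa
and Lemar\'echal \cite{CL} and Hiriart-Urruty and Lemar\'echal
\cite[Chapter~XV]{HUL}. A null step raises the optimal value of the subproblem
by a multiple of the squared distance between consecutive trial points, so this
distance tends to zero. Hare and Sagastiz\'abal \cite{HS} use the same idea for
nonconvex functions. In these works the center stays fixed during null steps.

\medskip
We carry the primal argument over to the algorithm of \cite{FS1}, where there
are constraints and where short steps move the center. The point is to combine
the constraints of the \emph{new} QCQP with the \emph{old} multiplier, so that
multipliers of different iterations are never compared. An inequality preserved
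by the bundle updates replaces Carath\'eodory's theorem, and an extremal choice
of subsequence replaces the counting of null steps. From
\cite{KiwielBook,LV,FS1} we keep the plan of showing that the termination
quantity vanishes along a subsequence, and the use of shifted subsequences. No
lemma of these works is needed. We obtain the theorem of \cite{FS1} without the
hypothesis on multiplier differences. The meaning of one matrix in the line
search has to be fixed for the theorem to be true at all; see
Remark~\ref{rem:matrix} and Example~\ref{ex:matrix}.

Section~\ref{sec:theory} lists the two textbook facts that we use,
Section~\ref{sec:method} describes the method, and
Section~\ref{sec:convergence} contains the proof. We write $|\cdot|$ for the
Euclidean and the spectral norm, and $|d|_M^2:=d^TMd$ for a positive
semidefinite matrix $M$.

\section{Optimization theory}\label{sec:theory}

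Let $\partial\phi$ denote the Clarke subdifferential of $\phi$.

\begin{definition}
A point $\bar x$ is \textbf{stationary} for \eqref{eq:problem} if, for some
$\lambda\ge0$,
\[
0\in\partial f(\bar x)+\lambda\,\partial F(\bar x),\qquad
\lambda F(\bar x)=0,\qquad F(\bar x)\le0 .
\]
\end{definition}

\begin{proposition}[{\cite[Propositions 2.1.2 and 2.1.5]{Clarke}}]
\label{prop:clarke}
Let $\phi:\R^n\to\R$ be locally Lipschitz continuous. The sets
$\partial\phi(y)$ are nonempty, convex and compact, and they are uniformly
bounded for $y$ in a bounded set. Given $\bar x$ and $\varepsilon>0$, there is
$\delta>0$ such that $\dist(g,\partial\phi(\bar x))\le\varepsilon$ whenever
$g\in\partial\phi(y)$ and $|y-\bar x|\le\delta$.
\end{proposition}

We also use that a minimizer of a differentiable convex program with a strictly
feasible point satisfies the Karush--Kuhn--Tucker (KKT) conditions
\cite[Section~5.5.3]{BV}.

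\section{Description of the method}\label{sec:method}

This section restates Algorithms 3 and 4 of \cite{FS1}, with termination
tolerance zero, in a compact notation. Choices that play no role in the proof
are left free.

\subsection{Theoretical basics}

\begin{definition}
A \textbf{cut} at $x$ is a tuple $c=(a,g,G,s)$ consisting of a value $a\in\R$,
a gradient $g\in\R^n$, a symmetric matrix $G$ and a locality measure $s\ge0$.
Its \textbf{transport} by $h\in\R^n$ is the cut
\[
T_hc:=\big(a+g^Th+\half h^TGh,\ g+Gh,\ G,\ s+|h|\big)
\]
at $x+h$. For fixed $\gamma_1,\gamma_2>0$ and $\omega_1,\omega_2\ge1$, its
\textbf{localized errors} with respect to $f$ and $F$ are
\[
\alpha(x,c):=\max\big(|f(x)-a|,\gamma_1s^{\omega_1}\big),\qquad
A(x,c):=\max\big(|F(x)-a|,\gamma_2s^{\omega_2}\big).
\]
\end{definition}

Both errors are convex in $c$. The components of a cut inherit its indices, and
a hat marks data that belong to $F$.

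\subsection{Presentation of the algorithm}

The parameters are $m_L\in(0,\half)$, $m_R\in(m_L,1)$, $m_f\in[0,1]$, constants
$C_S,C_G,\hat C_G>0$ and integers $i_l,i_m,i_r,i_\rho\ge0$. Each trial point
$y_k$ supplies subgradients $g_k\in\partial f(y_k)$,
$\hat g_k\in\partial F(y_k)$ and symmetric Hessian approximations
$G_k,\hat G_k$. With damping factors $\rho_k,\hat\rho_k$, they give the newest
cuts at the iterate $x_k$,
\begin{equation}\label{eq:newest}
c_k^k:=T_{x_k-y_k}\big(f(y_k),g_k,\rho_kG_k,0\big),\qquad
\hat c_k^k:=T_{x_k-y_k}\big(F(y_k),\hat g_k,\hat\rho_k\hat G_k,0\big).
\end{equation}
The additional index $p$ labels the aggregate inherited from the previous
iteration.

\begin{algorithm}\label{alg}\leavevmode
\begin{enumerate}\setcounter{enumi}{-1}
\item \emph{Initialization.} Take $x_1=y_1$ with $F(x_1)<0$. Set $k=1$,
$J_1=\{1\}$, $\rho_1=\hat\rho_1=1$, $c_p^1=c_1^1$, $\hat c_p^1=\hat c_1^1$ and
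$i_n=i_s=0$.

\item \emph{Matrices.} Choose positive definite $W_k$ and $Q_j^k,\hat Q_j^k$
for $j\in J_k\cup\{p\}$, with $|Q_j^k|$ and $|\hat Q_j^k|$ below a fixed bound,
subject to two rules.
If $i_n\ge i_l+i_m$, then $(Q_j^k,\hat Q_j^k)=(Q_p^k,\hat Q_p^k)$ for all $j$.
If $i_n>i_l+i_m$, then also
$(W_k,Q_p^k,\hat Q_p^k)=(W_{k-1},Q_p^{k-1},\hat Q_p^{k-1})$.

\item \emph{Search direction.} If $i_s\le i_r$, set $I_k=J_k\cup\{p\}$.
Otherwise set $I_k=J_k$ and $i_s=0$. With
\begin{align*}
q_j^k(d)&:=-\alpha(x_k,c_j^k)+d^Tg_j^k+\half|d|^2_{Q_j^k},\\
\hat q_j^k(d)&:=F(x_k)-A(x_k,\hat c_j^k)+d^T\hat g_j^k
               +\half|d|^2_{\hat Q_j^k},
\end{align*}
find the solution $(d_k,u_k)$ and multipliers $\lambda_j^k,\mu_j^k\ge0$ of
\begin{equation}\label{eq:qcqp}
\min_{d,u}\ u+\half|d|^2_{W_k}\quad\text{s.t. }
q_j^k(d)\le u,\quad \hat q_j^k(d)\le0\quad(j\in I_k).
\end{equation}

\item \emph{Aggregation.} With all sums taken over $I_k$, set
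\[
\kappa_k:=\sum_j\mu_j^k,\qquad
c_*^k:=\sum_j\lambda_j^kc_j^k,\qquad
\hat c_*^k:=\frac1{\kappa_k}\sum_j\mu_j^k\hat c_j^k,
\]
where $\hat c_*^k:=(0,0,0,0)$ if $\kappa_k=0$. Further set
\begin{align*}
B_k&:=\sum_j\big(\lambda_j^kQ_j^k+\mu_j^k\hat Q_j^k\big),&
M_k&:=W_k+B_k,\\
z_k&:=g_*^k+\kappa_k\hat g_*^k,&
\tau_k&:=\alpha(x_k,c_*^k)+\kappa_kA(x_k,\hat c_*^k)-\kappa_kF(x_k),\\
v_k&:=-|d_k|^2_{W_k}-\half|d_k|^2_{B_k}-\tau_k,&
w_k&:=\half z_k^TM_k^{-1}z_k+\tau_k .
\end{align*}
Stop if $w_k=0$.

\item \emph{Line search.} Compute a step size $t_k\in[0,1]$, a threshold
$t_0^k>0$ and a trial point $y_{k+1}$ as in Subsection~\ref{sec:linesearch}.
Set $h_k:=t_kd_k$ and $x_{k+1}:=x_k+h_k$. Step $k$ is \textbf{serious} if
$t_k\ge t_0^k$.

\item \emph{Update.} Set $\hat\rho_{k+1}=\min(1,\hat C_G/|\hat G_{k+1}|)$. Set
$\rho_{k+1}=\min(1,C_G/|G_{k+1}|)$ if $i_n\le i_\rho$, and $\rho_{k+1}=0$
otherwise. Put $c_j^{k+1}=T_{h_k}c_j^k$ for $j\le k$ and
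$c_p^{k+1}=T_{h_k}c_*^k$, and likewise with hats. After a serious step set
$i_n=0$ and increase $i_s$ by one; after any other step increase $i_n$ by one.
Choose $J_{k+1}\subseteq\{1,\dots,k+1\}$ containing $k+1$, increase $k$ by one
and return to 1.
\end{enumerate}
\end{algorithm}

In \cite{FS1} the quantities $W_k$, $Q_j^k$, $Q_p^k$, $M_k$, $\kappa_k$, $u_k$,
$t_k$ are called $\overline W{}_p^k$, $\bar G_j^k$, $\bar G^k$, $H_k^{-2}$,
$\bar\kappa^{k+1}$, $\hat v_k$, $t_L^k$, and our starred data carry a tilde.

\subsection{Presentation of the line search}\label{sec:linesearch}

Only the exit conditions of the line search matter here. Its step size starts
at zero and is replaced only by values that give strict feasibility and
sufficient descent. A serious step has $y_{k+1}=x_{k+1}$, and every other exit
requires $|y_{k+1}-x_{k+1}|\le C_S$. Thus
\begin{equation}\label{eq:ls}
F(x_{k+1})<0,\qquad f(x_{k+1})\le f(x_k)+m_Lt_kv_k,\qquad
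|y_{k+1}-x_{k+1}|\le C_S .
\end{equation}
Put $N:=\max(i_l+i_m,\,i_\rho+1,\,4)$. When $i_n\ge N$, a step that is not
serious is returned only if it passes the test\footnote{The line search printed
in \cite{FS1} has the default value $3$ in place of $i_\rho$. For $i_n\ge N$
both rules give $\rho_{k+1}=0$, so the cut being tested is $c_{k+1}^{k+1}$.}
\begin{equation}\label{eq:test}
-\alpha(x_{k+1},c_{k+1}^{k+1})+d_k^Tg_{k+1}^{k+1}
\ \ge\ m_Rv_k-\half m_f|d_k|^2_{\bar G}.
\end{equation}

\begin{remark}\label{rem:matrix}
The pseudocode of \cite{FS1} describes $\bar G$ as a positive definite
modification of $G_{k+1}$. The analysis \cite[Proposition~10]{FS1} treats it as
the matrix that the new cut has in the next QCQP, that is,
$\bar G=Q_{k+1}^{k+1}$. We understand the algorithm in this sense, so that
\eqref{eq:test} gives
\begin{equation}\label{eq:null}
q_{k+1}^{k+1}(d_k)\ge m_Rv_k .
\end{equation}
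Any $\bar G$ with $m_f\bar G\preceq Q_{k+1}^{k+1}$ does equally well. In
particular, nothing is required for $m_f=0$, which is the test implemented in
\cite{FS2}. If $m_f>0$ and the two matrices are unrelated, the convergence
theorem is false (Example~\ref{ex:matrix}).
\end{remark}

\section{Convergence}\label{sec:convergence}

We first show that an accumulation point is stationary if $w_k\to0$ along a
subsequence converging to it (Lemma~\ref{lem:stationary}). Then we prove two
estimates for $w_{k+1}$ (Lemma~\ref{lem:two}), which force such a subsequence
to exist. The following assumption is in force until the end of the proof.

\begin{assumption}\label{ass}
Algorithm~\ref{alg} generates an infinite sequence. The sequences $\{x_k\}$,
$\{\kappa_k\}$ and $\{W_k\}$ are bounded, $W_k\succeq\eta I$ for some $\eta>0$
and all $k$, and $\inf_kt_0^k>0$.
\end{assumption}

The conditions on $W_k$ say that $\{W_k^{-1/2}\}$ is bounded and uniformly
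positive definite. So this is \cite[Assumption~7]{FS1} without the requirement
that $\kappa_{k+1}-\kappa_k\to0$ along a subsequence.

\subsection{Basic estimates}

Fix an accumulation point $\bar x$ of $\{x_k\}$ and define the compact convex
sets
\[
D:=\partial f(\bar x),\qquad
\hat D:=\{\theta g:\ 0\le\theta\le1,\ g\in\partial F(\bar x)\}.
\]
The sequence $\{y_k\}$ is bounded by \eqref{eq:ls}, and the damping provides a
common bound $\Gamma$ for all $|\rho_kG_k|$ and $|\hat\rho_k\hat G_k|$. We
record that
\begin{equation}\label{eq:tau}
\begin{split}
\tau_k={}&\max\big(|f(x_k)-a_*^k|,\ \gamma_1(s_*^k)^{\omega_1}\big)\\
&+\max\big(|\kappa_kF(x_k)-\kappa_k\hat a_*^k|,\
   \gamma_2(\kappa_k^{1/\omega_2}\hat s_*^k)^{\omega_2}\big)
 +|\kappa_kF(x_k)| .
\end{split}
\end{equation}

\begin{lemma}[Aggregate model]\label{lem:model}
We have $\sum_j\lambda_j^k=1$, $z_k=-M_kd_k$ and
\begin{equation}\label{eq:w}
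w_k=\half|d_k|^2_{M_k}+\tau_k=-v_k-\half|d_k|^2_{W_k},\qquad u_k\le v_k .
\end{equation}
The function $\ell_k(d):=-\tau_k+d^Tz_k+\half|d|^2_{B_k}$ satisfies
\begin{equation}\label{eq:square}
\ell_k(d)+\half|d|^2_{W_k}=-w_k+\half|d-d_k|^2_{M_k}.
\end{equation}
\end{lemma}

\begin{proof}
Problem \eqref{eq:qcqp} is strictly feasible because $F(x_k)<0$. Its KKT
conditions give $\sum_j\lambda_j^k=1$ and $z_k=-M_kd_k$. Substitution yields
the equalities in \eqref{eq:w} and \eqref{eq:square}. By complementary
slackness and the convexity of the errors,
\[
u_k=\sum_j\big(\lambda_j^kq_j^k(d_k)+\mu_j^k\hat q_j^k(d_k)\big)
\le\ell_k(d_k)=v_k .\qedhere
\]
\end{proof}

\begin{lemma}[Invariant of the cuts]\label{lem:invariant}
For each $\varepsilon>0$ there is $L\ge0$ such that every cut $(a,g,G,s)$ for
$f$ that the algorithm forms at a point $x$ satisfies
\begin{equation}\label{eq:invariant}
|G|\le\Gamma,\qquad \dist(g,D)\le\varepsilon+L|x-\bar x|+(L+\Gamma)s .
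\end{equation}
The same holds for the cuts for $F$, with $\hat D$ in place of $D$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:clarke}, $\dist(g_k,D)$ is bounded, and it is at most
$\varepsilon$ when $y_k$ is close to $\bar x$. Hence, for large $L$, all the
cuts $(f(y_k),g_k,\rho_kG_k,0)$ at $y_k$ satisfy \eqref{eq:invariant}. Every
other cut for $f$ arises from these by transports and by convex combinations at
a common point. Convex combinations preserve \eqref{eq:invariant} because $D$
is convex. A transport by $h$ raises $\dist(g,D)$ by at most $\Gamma|h|$, and
it raises the right-hand side by at least $-L|h|+(L+\Gamma)|h|=\Gamma|h|$. For
$F$ the only difference is that the zero cut may occur, and it satisfies
\eqref{eq:invariant} since $0\in\hat D$.
\end{proof}

\begin{lemma}[Bounded sequences]\label{lem:bounded}
The sequences $g_k^k$, $d_k$, $w_k$, $\tau_k$, $M_k$, $g_*^k$ and
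$\kappa_k\hat g_*^k$ are bounded. Moreover, $t_kw_k\to0$ and $h_k\to0$.
\end{lemma}

\begin{proof}
The newest cuts \eqref{eq:newest} are bounded, and \eqref{eq:w} gives
\[
\tfrac\eta2|d_k|^2\le w_k\le-u_k\le-q_k^k(d_k)
\le\alpha(x_k,c_k^k)+|g_k^k|\,|d_k| .
\]
This bounds $d_k$, $w_k$ and $\tau_k$. So $s_*^k$ is bounded by \eqref{eq:tau},
and $g_*^k$ by \eqref{eq:invariant}. Since $W_k$ and $\kappa_k$ are bounded, so
are $M_k$ and $\kappa_k\hat g_*^k=-M_kd_k-g_*^k$. Finally,
$0\le m_Lt_kw_k\le f(x_k)-f(x_{k+1})$ by \eqref{eq:ls} and \eqref{eq:w}. As
$f(x_k)$ is bounded, $t_kw_k\to0$, and thus
$|h_k|^2\le\frac2\eta t_kw_k\to0$.
\end{proof}

\subsection{Global convergence}

\begin{lemma}[Stationarity]\label{lem:stationary}
If $(x_k,w_k)\to(\bar x,0)$ along a subsequence, then $\bar x$ is stationary.
\end{lemma}

\begin{proof}
Thin out the subsequence so that $\kappa_k\to\kappa$ and $g_*^k\to g$. By
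\eqref{eq:w}, $d_k\to0$ and $\tau_k\to0$. The first limit gives $z_k\to0$, that
is, $\kappa_k\hat g_*^k\to-g$. By \eqref{eq:tau}, the second gives
$s_*^k\to0$, $\kappa_k\hat s_*^k\to0$ and $\kappa F(\bar x)=0$. Apply
\eqref{eq:invariant} to $c_*^k$ and, multiplied by $\kappa_k$, to
$\hat c_*^k$. In the limit,
\[
\dist(g,D)\le\varepsilon,\qquad\dist(-g,\kappa\hat D)\le\kappa\varepsilon
\qquad\text{for every }\varepsilon>0 .
\]
So $g\in\partial f(\bar x)$ and $-g\in\lambda\,\partial F(\bar x)$ for some
$\lambda\in[0,\kappa]$. Then $\lambda F(\bar x)=0$, and $F(\bar x)\le0$ by
continuity.
\end{proof}

\begin{lemma}[Two estimates]\label{lem:two}
There is a constant $C$ such that, whenever $k>N$ and none of the steps
$k-N,\dots,k$ is serious,
\begin{align}
w_{k+1}&\le w_k-\tfrac\eta2|d_{k+1}-d_k|^2+C|h_k|,\label{eq:first}\\
w_{k+1}&\le m_Rw_k+C|d_{k+1}-d_k| .\label{eq:second}
\end{align}
\end{lemma}

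\begin{proof}
Iteration $k$ starts with $i_n\ge N$ and iteration $k+1$ with $i_n>N$. Hence
\eqref{eq:null} holds, and the rules for the matrices give
\[
W_{k+1}=W_k=:W,\qquad Q_p^{k+1}+\kappa_k\hat Q_p^{k+1}=B_k .
\]
Also $p\in I_{k+1}$, since $i_s\le i_r$ once $d_k$ has been computed and only
serious steps increase $i_s$.

For \eqref{eq:first}, consider $\ell_k^+:=q_p^{k+1}+\kappa_k\hat q_p^{k+1}$.
Feasibility of $(d_{k+1},u_{k+1})$ gives
$\ell_k^+(d_{k+1})\le u_{k+1}\le v_{k+1}$. We compare the coefficients of
$\ell_k^+$ and $\ell_k$. The quadratic terms agree, and the linear coefficients
differ by $(G_*^k+\kappa_k\hat G_*^k)h_k=O(|h_k|)$. The number $-\ell_k^+(0)$
is obtained from \eqref{eq:tau} by moving $x_k$ and both cuts by $h_k$, with
$\kappa_k$ unchanged. By Lemmas \ref{lem:invariant} and \ref{lem:bounded} and
the local Lipschitz continuity of $f$ and $F$, this changes each of
\[
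f(x_k),\quad a_*^k,\quad s_*^k,\quad \kappa_kF(x_k),\quad
\kappa_k\hat a_*^k,\quad \kappa_k^{1/\omega_2}\hat s_*^k
\]
by $O(|h_k|)$, uniformly in $k$. The bases of the two powers in \eqref{eq:tau}
are bounded because $\tau_k$ is, so the constant terms differ by $O(|h_k|)$ as
well. As $d_{k+1}$ is bounded,
\[
\ell_k(d_{k+1})\le v_{k+1}+C|h_k| .
\]
Adding $\half|d_{k+1}|_W^2$ and using \eqref{eq:square} on the left and
\eqref{eq:w} on the right proves \eqref{eq:first}.

For \eqref{eq:second}, consider
$\psi(d):=q_{k+1}^{k+1}(d)+\half|d|_W^2$. Feasibility, \eqref{eq:null} and
\eqref{eq:w} give
\[
\psi(d_{k+1})\le v_{k+1}+\half|d_{k+1}|_W^2=-w_{k+1},\qquad
\psi(d_k)\ge m_Rv_k+\half|d_k|_W^2\ge-m_Rw_k .
\]
Thus $w_{k+1}-m_Rw_k\le\psi(d_k)-\psi(d_{k+1})$. By Lemma~\ref{lem:bounded},
$\nabla\psi$ is bounded, uniformly in $k$, on a ball that contains all search
directions. This proves \eqref{eq:second}.
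\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, every accumulation point $\bar x$ of $\{x_k\}$ is
stationary for the optimization problem \eqref{eq:problem}.
\end{theorem}

\begin{proof}
The sequence $(x_k,w_k)$ is bounded, so there is a least $\sigma\ge0$ for which
$(\bar x,\sigma)$ is one of its accumulation points. Let
$(x_k,w_k)\to(\bar x,\sigma)$ along $k\in K$. For each fixed $i\in\mathbb Z$ we
have $x_{k+i}\to\bar x$ along $K$, because the whole sequence $\{h_k\}$ tends
to zero. By minimality of $\sigma$,
\begin{equation}\label{eq:liminf}
\liminf_{k\in K}w_{k+i}\ge\sigma .
\end{equation}
Suppose that $\sigma>0$. Then $t_{k+i}w_{k+i}\to0$ implies $t_{k+i}\to0$ along
$K$. Since $\inf_kt_0^k>0$, Lemma~\ref{lem:two} applies to all large $k\in K$.
Now \eqref{eq:first} and \eqref{eq:liminf} with $i=1$ give $d_{k+1}-d_k\to0$
along $K$, and then \eqref{eq:second} gives $\sigma\le m_R\sigma$. This
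contradicts $m_R<1$. Hence $\sigma=0$, and Lemma~\ref{lem:stationary} applies.
\end{proof}

\begin{remark}
The lower bound on $W_k$ entered only through $M_k\succeq\eta I$. The proof
therefore also covers the variant in \cite[Remark~10]{FS1}, where $W_k=0$ and
the matrices $\sum_j\lambda_j^kQ_j^k$ are uniformly positive definite.

The proof of \cite[Proposition~12]{FS1} regards the constraint produced by the
zero cut as inactive. That constraint still has a quadratic term, so it can be
active. Using $\hat D$ instead of $\partial F(\bar x)$ takes care of this case.
\end{remark}

The following example is not part of the proof. It shows that some link between
$\bar G$ and the QCQP, as in Remark~\ref{rem:matrix}, is indispensable.

\begin{example}\label{ex:matrix}
Let $m_f\in(0,1]$, $n=1$, $F\equiv-1$, and let $f$ be a polynomial with
\[
f(0)=f(1)=0,\qquad f'(0)=f'(1)=-2,\qquad f''(0)=1,\qquad f''(1)=11/m_f .
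\]
Take $x_1=0$, $i_l=i_m=0$, $i_\rho=3$ and $C_S=C_G=\gamma_1=1$. Use exact
derivatives and the positive definite modification $G\mapsto\max(G,1)$. Suppose
that the line search uses $\bar G=\max(G_{k+1},1)$ regardless of the matrices
in the QCQP.

All matrices of the first QCQP equal $1$, and we find $d_1=1$,
$u_1=v_1=-\frac32$, $w_1=1$ and $\kappa_1=0$. The first trial point $y_2=1$
gives no descent. Its cut at $0$ is $(2+\frac r2,\,-2-r,\,r,\,1)$, where
$r\in\{0,1\}$ is the damped Hessian. The test \eqref{eq:test} reads
$-4-\frac32r\ge-\frac32m_R-\frac{11}2$ and is passed, so the line search
returns $t_1=0$. The matrices of the QCQP stay equal to $1$. At $d=1$ the new
objective model has the value $-\frac72-\frac32r<-\frac32$, and all constraint
models are negative. Hence the solution and the aggregate cuts do not change,
and the same step repeats forever. All hypotheses of
\cite[Assumption~7]{FS1} hold, but the limit $0$ is not stationary.
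\end{example}

\section{Conclusion}

Global convergence of the feasible second order bundle algorithm rests on three
inequalities. The invariant \eqref{eq:invariant} ties the aggregate gradients
to the subdifferentials, the aggregate cuts give \eqref{eq:first}, and the
newest cut gives \eqref{eq:second}. None of them compares the multipliers of
two iterations, which is why boundedness is the only condition needed on the
multipliers.

\end{document}
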